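# Online PCA in General Norms with Nested Entropic Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Online PCA algorithms predict with an $r$-dimensional subspace, and their regret does not grow with the dimension. Their analysis depends on the squared 2-norm error being linear in the projection matrix. We prove dimension-free bounds in other norms, still predicting with actual subspaces. For the $p$-norms we find the optimal exponent: up to factors polynomial in $r\ln T$, the regret after $T$ trials is $\sqrt T$ for $1\le p\le3$ and $T^{1-1/(p-1)}$ for $p\ge3$. In every 2-uniformly convex norm the regret is $\tilde O(r\sqrt L+r^2)$, where $L$ bounds the loss of the best subspace. In contrast, over norms that are merely close to the 2-norm, the worst-case regret is $\tilde\Theta((rT)^{2/3})$.

## 1. Introduction

Online learning handles two kinds of problems well in high dimension. In the first kind the loss is convex, and the regret is governed by the geometry of a norm (Srebro et al., 2011). In the second kind the loss becomes linear after a change of parameters. PCA with the squared 2-norm is of the second kind. The entropic matrix update solves it (Warmuth & Kuzmin, 2008), with optimal regret $O(\sqrt{rL}+r)$ (Nie et al., 2016).

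Kuzmin and Warmuth (2007) kernelized this update. They also raised the problem of measuring the error by something other than the 2-norm, and explained the obstacle: once the loss is nonlinear, a good density matrix no longer yields a good random subspace.

Such errors are common in robust estimation. They have been studied offline, both for $p$-norms (Ban et al., 2019) and for robust functions of the Euclidean distance (Deshpande & Pratap, 2020). They are also used for subspace tracking (He et al., 2011). However, the dimension-free statistical bounds of Maurer and Pontil (2010) need a Hilbert space. The best worst-case online bound we know of for other norms comes from running Hedge on a net of subspaces. In dimension $N$ it is $O(\sqrt{rNT\ln T})$, which is vacuous when $N\ge T$.

In this paper we remove the dimension.

- For uniformly convex norms, and all norms equivalent to them, we give an explicit algorithm with a relative loss bound (Theorem 1). Over the larger class, the bound is optimal in both $r$ and $T$ up to logarithms (Theorem 4).
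- For the $p$-norms, including $p=1$, we determine the exponent of $T$ (Theorems 2 and 3).

The answers differ from those for linear prediction. There the $\sqrt T$ regime ends at $p=2$, and passing to an equivalent norm changes only constants. For PCA the regime ends at $p=3$, and an arbitrarily small perturbation of the 2-norm can change the exponent.

Our results concern regret, and the algorithms take exponential time. The offline problem is already NP-hard for the 1-norm with $r=1$ (Gillis & Vavasis, 2018).

## 2. Fitting a Subspace in a General Norm

The instances $x_1,\dots,x_T$ lie in the unit ball of a real Banach space $X$, and $T\ge\max\{r,3\}$. A *subspace* always has dimension at most $r$. Its loss on $x$ is

$$\ell(V,x)=\psi(d(x,V)),\qquad d(x,V)=\min_{v\in V}\|x-v\|.$$

Here $\psi:[0,1]\to[0,1]$ is nondecreasing and $\nu$-Lipschitz, and $\psi(d)/d^\nu$ is nonincreasing, for some $\nu\ge1$. Examples are $d^\nu$ and the Huber loss.

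The algorithm draws a subspace $V_t$ before seeing $x_t$. Its *regret* is its expected total loss minus the total loss of the best subspace. Constants in $O(\cdot)$ depend only on the exponents $\nu,p,q$.

For $q\ge2$ and $0<\kappa\le1$, a norm is *$(q,\kappa)$-convex* if for all $x,y$,

$$\Big\|\frac{x+y}2\Big\|^q+\kappa\Big\|\frac{x-y}2\Big\|^q\le\frac{\|x\|^q+\|y\|^q}2.\tag{1}$$

The $p$-norms and Schatten $p$-norms are $(2,p-1)$-convex for $1<p\le2$ and $(p,1)$-convex for $p\ge2$ (Ball et al., 1994). A norm is *$B$-close* to $\|\cdot\|_\circ$ if $\|x\|_\circ\le\|x\|\le B\|x\|_\circ$ for all $x$. Every uniformly convex norm is close to some $(q,\kappa)$-convex norm (Pisier, 1975).

Fix a comparator $V$. It has an *Auerbach basis*: a basis of unit vectors in which no coefficient of a vector exceeds that vector's norm in absolute value. Let $U:\mathbb R^r\to X$ have this basis as its columns, padded with zeros. Let $\Gamma$ be the set of vectors in $[-2,2]^r$ whose entries are multiples of $1/(rT)$. The point of $V$ nearest to $x_t$ has norm at most 2. Hence $x_t$ has a *code* $c_t\in\Gamma$ with

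$$\|x_t-Uc_t\|\le d(x_t,V)+1/T.\tag{2}$$

Given $0<\epsilon\le1$, we look for a map $W$ satisfying

$$\|x_t-Wc_t\|\le(1+\epsilon)\big(d(x_t,V)+1/T\big).\tag{3}$$

Algorithm 1 achieves this from only a few of the codes.

**Algorithm 1: Refitting Algorithm**

> Start with $F(W')=\sum_{j=1}^r\|W'e_j\|^q$ and $W=0$. To update on a pair $(x,c)$:
>
> 1. Set $\rho=\max\{1/T,\|x-Wc\|\}$.
> 2. Add the term $\|x-W'c\|^q/\rho^q$ to the function $F(W')$.
> 3. Replace $W$ by the minimizer of $F$.

Under (1) the minimizer exists and is unique. In a Hilbert space with $q=2$ this is weighted ridge regression, so it can be kernelized.

The following lemma is in the spirit of the core-sets of Bădoiu and Clarkson (2003). Its proof uses the determinant argument from online regression (Azoury & Warmuth, 2001).

**Lemma 1.** *Let the norm be $(q,\kappa)$-convex. Suppose Algorithm 1 makes $k\ge1$ updates, each on a pair $(x_t,c_t)$ that violates (3) for the current $W$. Pairs may repeat. Then $\min F\le r+k$, and*

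$$k\le\kappa^{-1}(16q/\epsilon)^{q-1}\Lambda^{q/2},\qquad\text{where }\Lambda=r\ln(1+4kT^2).$$

*Proof.* Let $P_i$ be the minimum of $F$ after $i$ updates, so $P_0=0$. Each added term equals 1 at the current $W$. By (2) it is at most $(1+\epsilon)^{-q}\le1-\epsilon/2$ at $U$. Thus

$$P_k\le r+k-k\epsilon/2.\tag{4}$$

If $k<4r/\epsilon$ we are done, so assume $k\ge4r/\epsilon$.

Let $a_i=c/\rho$ for the $i$-th update. Put $A_i=I+\sum_{l\le i}a_la_l^\top$ and $h_i=a_i^\top A_{i-1}^{-1}a_i$. Since $|a_i|_2^2\le4rT^2$,

$$\sum_i\ln(1+h_i)=\ln\det A_k\le\Lambda.$$

Consider update $i$, and let $a$ run through the list $e_1,\dots,e_r,a_1,\dots,a_{i-1}$. We have $a_i=\sum_a\alpha_aa$ with $\alpha_a=a^\top A_{i-1}^{-1}a_i$, and $|\alpha|_2^2=h_i$. Let $q'=q/(q-1)$. For any $W'$, the triangle inequality and Hölder's inequality give

$$z:=\|(W'-W)a_i\|\le|\alpha|_{q'}S^{1/q},\qquad S:=\sum_a\|(W'-W)a\|^q.$$

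Applying (1) at the midpoint of $W$ and $W'$ shows that the old objective at $W'$ is at least $P_{i-1}+2^{1-q}\kappa S$. The new term is at least $(1-z)_+^q\ge1-qz$. Minimizing over $z$ yields

$$1-(P_i-P_{i-1})\le2q\,\kappa^{-1/(q-1)}|\alpha|_{q'}^{q'}\le Kh_i^{q'/2},$$

where $K=2q\,\kappa^{-1/(q-1)}(2k)^{1-q'/2}\ge1$. The left side is also at most 1, so $h_i$ may be replaced by $\min\{1,h_i\}\le2\ln(1+h_i)$. Summing over $i$, and using concavity and (4),

$$k\epsilon/4\le k-P_k\le4q\,\kappa^{-1/(q-1)}k^{2-q'}\Lambda^{q'/2}.$$

Solving for $k$ gives the claim. □

## 3. Online PCA Algorithm for General Norms

The codes depend on the comparator, so the algorithm has to guess them. We use the construction of experts from mistake lists due to Ben-David et al. (2009).

Let $m$ be the bound of Lemma 1 with $T$ in place of $k$ inside $\Lambda$. A *script* marks at most $m$ trials and assigns a code in $\Gamma$ to each. The expert with this script predicts the range of $W$, and it updates $W$ by Algorithm 1 after each marked trial. There are at most $(1+T|\Gamma|)^m$ scripts. One of them marks exactly the violations of (3) and supplies the true codes. Its subspaces $V_t$ satisfy

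$$d(x_t,V_t)\le(1+\epsilon)\big(d(x_t,V)+1/T\big)\quad\text{at all unmarked trials.}\tag{5}$$

If the norm is only $B$-close to a $(q,\kappa)$-convex norm $\|\cdot\|_\circ$, we run the experts in the norm

$$\|x\|_\gamma=\big((1-\gamma)\|x\|^q+\gamma\|x\|_\circ^q\big)^{1/q},\tag{6}$$

which is $(q,\gamma\kappa/B^q)$-convex. For $\gamma=\epsilon/4$ we have $\|x\|_\gamma\le\|x\|\le(1+\epsilon/3)\|x\|_\gamma$. Hence accuracy $\epsilon/3$ in this norm gives (5) in the original norm.

Let $\mathcal E_j$ be the set of experts for $\epsilon=2^{-j}$. Both $\ln(1+|\mathcal E_j|)$ and the number of marked trials are at most $H_j=A2^{aj}$. Here, for a constant $C$ depending on $q$,

$$\begin{array}{lll}\text{(i) }(q,\kappa)\text{-convex norm:}&a=q-1,&A=C(r\ln T)^{1+q/2}/\kappa;\\[2pt]\text{(ii) }B\text{-close to such a norm:}&a=q,&A=CB^q(r\ln T)^{1+q/2}/\kappa.\end{array}$$

One copy of Hedge over one set $\mathcal E_j$ does not give the optimal rate. We therefore combine all scales in a tree, as in algorithmic chaining (Cesa-Bianchi et al., 2017). Chaining normally needs two-sided approximations, whereas (5) is one-sided. We use (5) instead as a lower bound on the comparator's loss.

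After seeing $x_t$, an expert $e\in\mathcal E_j$ with subspace $V_t(e)$ reports the *floor*

$$b_t(e)=\psi\Big(\Big(\frac{d(x_t,V_t(e))}{1+2^{-j}}-\frac1T\Big)_+\Big).$$

On marked trials it reports $b_t(e)=0$. Every expert below it in the tree is charged at least this floor.

Given an upper bound $\hat L\le T$ on the comparator's loss, let $J\ge0$ be the least integer with $2^{(a+1)J}\ge\hat L/A$. Set

$$G_j=H_j+2^\nu(2^{-j}\hat L+\nu),\qquad R_0=G_J+\sum_{j<J}\Big(\sqrt{2G_jH_{j+1}}+H_{j+1}\Big).$$

Write Hedge$(G,H)$ for the entropic update with uniform initial weights and learning rate $\ln(1+\sqrt{2H/G})$.

**Algorithm 2: Nested Online PCA Algorithm**

> The nodes are a root and all tuples $v=(e_0,\dots,e_j)\in\mathcal E_0\times\dots\times\mathcal E_j$ with $j\le J$. A child extends its parent by one entry.
>
> The root runs Hedge$(\hat L+R_0,H_0)$ over its children. A node of level $j<J$ runs Hedge$(G_j,H_{j+1})$ over its children and one further option, *stop*. A node of level $J$ always stops.
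>
> In trial $t$:
>
> 1. Walk down from the root, drawing options by their current weights. On stopping at $(e_0,\dots,e_j)$, predict $V_t(e_j)$.
> 2. Receive $x_t$. At every non-root node put $\beta_t(v)=\max_{i\le j}b_t(e_i)$.
> 3. Charge the stop option of $v$ the amount $\max\{\ell(V_t(e_j),x_t),\beta_t(v)\}$.
> 4. From the leaves upward, charge each node the weighted average of the charges of its options.
> 5. Update every copy of Hedge with these charges, and update the experts.

## 4. Relative Loss Bounds

**Theorem 1.** *For every sequence of instances and every subspace $V$ of total loss $L\le\hat L$, the expected loss of Algorithm 2 is at most*

$$L+O\big(A^{1/(a+1)}\hat L^{a/(a+1)}+A\big)\ \text{ if }a>1,\qquad L+O\big(\sqrt{A\hat L}\,\ln T+A\big)\ \text{ if }a=1.$$

*Proof.* We use the following bound of Freund and Schapire (1997). Suppose there are at most $\exp(H)$ options with losses in $[0,1]$, and some option has total loss at most $G$. Then the regret of Hedge$(G,H)$ against every option is at most $\sqrt{2GH}+H$.

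Choose $e_j\in\mathcal E_j$ satisfying (5), and let $v_j=(e_0,\dots,e_j)$. By (5), $b_t(e_j)\le\ell(V,x_t)$ for all $t$ and $j$. Therefore $\beta_t(v_j)\le\ell(V,x_t)$. On unmarked trials, the assumptions on $\psi$ give

$$\ell(V_t(e_j),x_t)\le(1+2^{-j})^\nu\big(b_t(e_j)+\nu/T\big).$$

Since $(1+2^{-j})^\nu-1\le2^{\nu-j}$ and at most $H_j$ trials are marked,

$$\sum_t\big(\ell(V_t(e_j),x_t)-b_t(e_j)\big)_+\le G_j.\tag{7}$$

Let $S(v)$ be the total charge of node $v$. By induction from the leaves, every option at $v$ has its charge in $[\beta_t(v),1]$. Subtracting $\beta_t(v)$ from all these charges changes neither the weights nor the regret at $v$. After the subtraction, (7) shows that the stop option at $v_j$ has total charge at most $G_j$. The Hedge bound now gives

$$S(v_j)\le S(v_{j+1})+\sqrt{2G_jH_{j+1}}+H_{j+1}\qquad(j<J).$$

Also $S(v_J)\le L+G_J$ by (7). Hence $S(v_0)\le L+R_0$, and

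$$S(\text{root})\le L+R_0+\sqrt{2(\hat L+R_0)H_0}+H_0.$$

Charges dominate true losses, so the expected loss of the algorithm is at most $S(\text{root})$.

It remains to estimate $R_0$. Its $j$-th summand is $O(\sqrt{A\hat L}\,2^{j(a-1)/2}+H_j)$. The first terms form a geometric series if $a>1$. If $a=1$ they sum to $J\sqrt{A\hat L}$, with $J=O(\ln T)$. By the choice of $J$, both $2^{-J}\hat L$ and $\sqrt{A\hat L}\,2^{J(a-1)/2}$ are at most $H_J$. Finally, $H_J=O(A+A^{1/(a+1)}\hat L^{a/(a+1)})$. □

Hiding powers of $\ln T$, we obtain the following regret bounds.

- In a $(2,\kappa)$-convex norm the regret is $\tilde O(r\sqrt{\hat L/\kappa}+r^2/\kappa)$.
- In a norm within a constant factor of a Hilbert norm it is $\tilde O((r\hat L)^{2/3}+r^2)$.
- The trace norm on $N\times N$ matrices, $N\ge3$, is $e$-close to the Schatten norm with $p=1+1/\ln N$. The regret is therefore $\tilde O((r^2\ln N)^{1/3}\hat L^{2/3}+r^2\ln N)$.

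## 5. Optimal Regret for the $p$-Norms

In this section $X$ is $\mathbb R^N$ with the $p$-norm, $1\le p<\infty$, and $\psi(d)=d^p$. Put $\bar p=\max\{p,2\}$.

The extra structure is that the comparator's loss can be estimated from a sample of its rows, as in Maurey's empirical method. Naming a row would cost $\ln N$. We avoid this cost by running Weighted Majority (Littlestone & Warmuth, 1994) from a prior that is revealed by the data.

**Lemma 2.** *Let $n\ge\max\{r,2\}$ and $H\ge1$ be integers. At most $n$ queries $(y_k,c_k)$ arrive in order, with $\|y_k\|\le1$ and $|c_k|_\infty\le1$. There is a fixed set of $\exp(O(Hr\ln^2n))$ deterministic online estimators with the following property. For every query sequence and every $N\times r$ matrix $Z$ with columns of norm at most $1/r$, one estimator reports every value $\|y_k-Zc_k\|^p$ with error*

$$O\big(|c_k|_\infty H^{-1/\bar p}+1/n\big).$$

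*Proof.* Pad the sequence with zero queries up to index $n+1$. A *feature* is a tuple $(\tau,i,h,\theta)$ in which

- $\tau\in\{1,\dots,n+1\}$ and $i\in\{0,\dots,N\}$;
- $h$ is an integer with $|h|\le\lceil\log_2n\rceil$;
- $\theta\in\mathbb R^r$ has $|\theta|_1\le1$ and entries that are multiples of $1/(rn)$.

The prior $\pi$ draws $\tau,h,\theta$ uniformly. It then draws $i\ge1$ with probability $|y_{\tau,i}|^p$, and $i=0$ with the remaining probability. Features of prior zero are discarded.

A feature reads $\xi_k=y_{k,i}/(2^h|y_{\tau,i}|)$ if $i\ne0$ and $k\ge\tau$, and reads $\xi_k=0$ otherwise. Its value on query $k$ is

$$f_k=Q\big(|\xi_k-\theta\cdot c_k|^p-|\xi_k|^p\big),\qquad Q=2^p+1.$$

The joint law of $f_1,\dots,f_k$ under $\pi$ depends only on the first $k$ queries.

We next construct a comparison distribution $\mu$. Let $z_i$ be the rows of $Z$ and $w_i=|z_i|_1$, so that $\sum_iw_i^p\le1$. For each $i$ with $w_i>0$, let $\tau_i$ be the first $k$ with $|y_{k,i}|\ge w_i/n$.

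- If $\tau_i$ exists, take the least admissible $h_i$ with $a_i:=2^{h_i}|y_{\tau_i,i}|\ge w_i$, and use the feature $(\tau_i,i,h_i,\theta_i)$.
- Otherwise put $a_i=w_i$, and use the feature $(n+1,0,0,\theta_i)$.

In both cases $\theta_i$ is $z_i/a_i$ rounded toward zero. We have $\sum_ia_i^p\le2^p+n^{1-p}\le Q$. Give the feature of row $i$ mass $a_i^p/Q$, and give the remaining mass to $(n+1,0,0,0)$. Then $\mu/\pi\le n^{O(r)}$, so the relative entropy of $\mu$ from $\pi$ is $O(r\ln n)$.

Reading zero before $\tau_i$ moves $y_k$ by at most $1/n$ in norm. Rounding moves $Zc_k$ by $O(1/n)$. Therefore

$$\mathbb E_\mu f_k=\|y_k-Zc_k\|^p-\|y_k\|^p+O(1/n).$$

Moreover $|f_k|\le Qp|c_k|_\infty(|\xi_k|+1)^{p-1}$ and $\mathbb E_\mu(|\xi_k|+1)^p=O(1)$. The exponent $u=\bar p/(\bar p-1)$ satisfies $(p-1)u\le p$, so $\mathbb E_\mu|f_k|^u=O(|c_k|_\infty^u)$.

For independent centered variables and $1\le u\le2$, we have $\mathbb E|\sum_lY_l|^u\le2\sum_l\mathbb E|Y_l|^u$ (von Bahr & Esseen, 1965). Hence, with probability at least $0.9$, the mean value of $H$ independent features from $\mu$ is within a tolerance $O(|c_k|_\infty H^{-1/\bar p})$ of $\mathbb E_\mu f_k$.

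An estimator keeps weights on $H$-tuples of features, starting from $\pi^{\otimes H}$. It reports $\|y_k\|^p$ plus a weighted median of the tuple means. Before reporting, it may be told, possibly several times, that this median is too high or too low. If it is too high, the estimator halves the weights of all tuples whose mean is at least the median, and renormalizes. The other case is symmetric.

Suppose a correction is given exactly when the median is outside the tolerance. The halved set then has current weight at least $1/2$ and $\mu^{\otimes H}$-mass at most $0.1$. So the relative entropy of $\mu^{\otimes H}$ from the current weights drops by at least $\ln(4/3)-0.1\ln2>0.2$. There are therefore $O(Hr\ln n)$ corrections in total. Each is specified by a query and a direction, and we take one estimator for each such list. □

For $p>2$, applying Lemma 2 to $U$ alone would give regret $T^{1-1/p}$. We do better by applying it to $U-W$, where $W$ comes from Lemma 1.

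**Theorem 2.** *Let $R=\sqrt T$ for $1\le p\le3$, and $R=T^{1-1/(p-1)}$ for $3\le p<\infty$. In every dimension $N$, some algorithm that predicts with subspaces has regret at most $C(r\ln T)^CR$, where $C$ depends only on $p$.*

*Proof.* The symbol $\lesssim$ hides a factor of the form $C(r\ln T)^C$. Let $\lambda\ge1$ be a parameter chosen at the end. The hidden factors do not depend on it.

*Step 1: the dual game.* Rounding the instances to a finite $1/T$-net changes the regret by $O(1)$. By minimax duality (Abernethy et al., 2009; Rakhlin et al., 2015), the optimal regret is then the supremum, over all laws of the sequence, of

$$\mathbb E\Big[\sum_t\min_V\mathbb E\big[\ell(V,x_t)\mid x_1,\dots,x_{t-1}\big]-\min_V\sum_t\ell(V,x_t)\Big].\tag{8}$$

Along with each $x_t$, draw an independent copy $x'_t$ from the same conditional law.

Given the whole sequence $x_1,\dots,x_T$, partition the trials into intervals $I$ and assign subspaces $V_I$ so as to minimize the total loss plus $\lambda$ per interval. The first minimum in (8) is at most the conditional expectation of $\ell(V_I,x'_t)$ given this whole sequence. Comparing with the partition into one interval, we find that (8) is at most

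$$\lambda+\mathbb E\sum_I\Big(\sum_{t\in I}\big(\ell(V_I,x'_t)-\ell(V_I,x_t)\big)-\lambda\Big).\tag{9}$$

Call $V$ *stable* on $I$ if, on every prefix of $I$, its loss is within $\lambda$ of that of the best subspace. Each $V_I$ is stable, since otherwise splitting $I$ would improve the partition.

We will show that, with probability at least $1-1/T$, the inner sum in (9) is at most $\lambda$ for every interval and every subspace stable on it. Then (9) is at most $\lambda+1$.

*Step 2: locating a stable subspace when $p>2$.* Fix $I$ and a stable $V$, with basis $U$ and codes $c_t$. Let $H=2^j$ with $0\le j\le J:=\lceil\log_2T\rceil$, and let $\epsilon=H^{-1/(p-1)}$.

Put $\Sigma_t=T^{-2}I_r+\sum_{s\in I,\,s<t}c_sc_s^\top$. Cut $I$ into epochs as follows: an epoch starting at $t_0$ ends at the first $t$ with $\det\Sigma_{t+1}>2\det\Sigma_{t_0}$, or at the end of $I$. There are $O(r\ln T)$ epochs. Apart from its last trial, an epoch satisfies $\sum_tc_tc_t^\top\preceq\Sigma_{t_0}$.

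At the start of an epoch, run a fresh copy of Algorithm 1 on the preceding prefix of $I$ until no pair in that prefix violates (3). By Lemma 1 this takes $\lesssim H$ updates. The resulting $W$ is thus determined by the past instances and $\lesssim H$ bits, and its columns satisfy $\|We_i\|^p\lesssim H$.

Let $\Delta=U-W$. By (1), the loss of the range of $(U+W)/2$ on the prefix exceeds that of $V$ by at most $O(\epsilon T+1)-2^{-p}\sum_s\|\Delta c_s\|^p$. Stability therefore gives

$$\sum_{s\text{ in the prefix}}\|\Delta c_s\|^p=O(\epsilon T+\lambda).$$

Write $\Delta=ZM$, where $Z$ is a padded Auerbach basis of the range of $\Delta$. Then $|Mc|_\infty\le\|\Delta c\|\le|Mc|_1$. Using the epoch property and then Hölder's inequality,

$$\sum_{t\text{ in the epoch}}\min\{1,\|\Delta c_t\|^2\}\lesssim1+\operatorname{tr}(M\Sigma_{t_0}M^\top)\lesssim T(\epsilon+\lambda/T)^{2/p}.\tag{10}$$

*Step 3: upper estimates of the loss.* A *forecaster* sees both past sequences and the unordered pair $\{x_t,x'_t\}$, and assigns a number in $[0,1]$ to each of the two points. Define

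$$B_j=T2^{-j}\ \ (p\le2),\qquad B_j=T2^{-2j/p}\big(2^{-j/(p-1)}+\lambda/T\big)^{2/p}\ \ (p>2).$$

We claim there are fixed sets $\mathcal F_j$ of forecasters, with $\ln|\mathcal F_j|\lesssim2^j$, having the following property. For every outcome, every $I$ and every stable $V$, some $f_j\in\mathcal F_j$ satisfies

$$f_j\ge\ell(V,\cdot)\text{ at both points of each trial in }I,\qquad\sum_{t\in I}\big(f_j(x_t)-\ell(V,x_t)\big)^2\lesssim B_j.\tag{11}$$

Consider any representation $U=W+ZM$ as in Step 2. Round the entries of $M$ to multiples of $1/(2r^2T)$, obtaining $M'$. For both points $x$ of a trial, in lexicographic order, go through all $c\in\Gamma$ with $\|x-Wc\|\le3$ and $|M'c|_\infty\le3$. Submit the query

$$\big((x-Wc)/(3r),\ M'c/3\big)$$

to Lemma 2, with matrix $Z/r$ and $n=2T|\Gamma|$. Multiplying the answer by $(3r)^p$ and adding the error bound gives an upper estimate of $\|x-Uc\|^p$. Output the least of these estimates and 1.

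This output is at least $\ell(V,x)$. If $\|\Delta c_t\|\le1$, the code $c_t$ is queried for $x_t$, and the output exceeds $\ell(V,x_t)$ by $\lesssim H^{-1/\bar p}\|\Delta c_t\|+1/T$.

We also use the representation $W=0$, $Z=U$, $M=I_r$. There every code is queried, and the excess is $\lesssim H^{-1/\bar p}$. This alone proves (11) for $p\le2$. For $p>2$, take the smaller of the two outputs and apply (10).

A forecaster is specified by $I$, the epoch endpoints, the descriptions of the maps $W$, the matrices $M'$, and the estimators of Lemma 2. This takes $\lesssim H$ bits. Let $\mathcal F_j$ contain one forecaster for each specification, with outputs clipped to $[0,1]$.

*Step 4: chaining.* For any choice of $f_j\in\mathcal F_j$, put $g_{-1}=1$, $g_j=\min\{f_0,\dots,f_j\}$ and $\delta_j=g_{j-1}-g_j\ge0$. If (11) holds, then

$$\sum_{t\in I}\big(\ell(V,x'_t)-\ell(V,x_t)\big)\le\sum_{j=0}^J\sum_{t\in I}\big(\delta_j(x_t)-\delta_j(x'_t)\big)+\sum_{t\in I}\big(g_J(x_t)-\ell(V,x_t)\big).$$

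The last sum is $\lesssim\sqrt{TB_J}$. Also $\sum_{t\in I}\delta_j(x_t)^2\lesssim B_{j-1}$, where $B_{-1}=T$.

For fixed forecasters, $Y_t=\delta_j(x_t)-\delta_j(x'_t)$ is symmetric given the past, and $(Y_t)_+\le\delta_j(x_t)$. For $y\ge0$ we have $e^{y-y^2}+e^{-y}\le2$. Indeed, the derivative of $\ln(2-e^{-y})$ is $1/(2e^y-1)$, which is convex and so lies above its tangent $1-2y$. Consequently, for every $\eta>0$,

$$\mathbb E\exp\Big(\sum_{t\in I}\big(\eta Y_t-\eta^2\delta_j(x_t)^2\big)\Big)\le1.$$

Take $\eta=\sqrt{2^j/B_{j-1}}$, and apply a union bound over $j$, $I$ and $(f_0,\dots,f_j)$. With probability at least $1-1/T$, all the inner sums in (9) are

$$\lesssim\sqrt T+\max_{0\le j\le J}\sqrt{2^jB_j}.$$

For $p\le2$ this is $\lesssim R$, so a choice $\lambda\lesssim R$ suffices. For $p>2$,

$$\sqrt{2^jB_j}\le\sqrt T\,2^{j(\frac12-\frac1{p-1})}+\sqrt T\,2^{j(\frac12-\frac1p)}(\lambda/T)^{1/p}=O\big(R+R^{1-1/p}\lambda^{1/p}\big).$$

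The inner sums are thus at most $K(R+R^{1-1/p}\lambda^{1/p})$ for some $K$ with $1\le K\lesssim1$. For $\lambda=4K^2R$ this is at most $\lambda$. □

## 6. Lower Bounds

We first show that the exponents of Theorem 2 cannot be improved.

**Theorem 3.** *Let $r=1$, and let $N$ be large enough in terms of $T$ and $p$. In the setting of Theorem 2, every algorithm has worst-case regret $\Omega(R)$. For the $\infty$-norm and $\psi(d)=d$, the worst-case regret is $\Omega(T)$.*

*Proof.* For the bound $\Omega(\sqrt T)$, draw the instances uniformly from two points of a coordinate plane. Projecting onto the plane does not increase distances, so only lines in the plane matter. It suffices to find two lines that both minimize the expected loss but differ in loss on the two points. The better of them in hindsight then gains $\Omega(\sqrt T)$.

For a line with normal $(\alpha,\beta)$ of unit dual norm, $d(x,V)=|\alpha x_1+\beta x_2|$. For $p\le2$, use the points $e_1,e_2$. Since $|\alpha|^p+|\beta|^p\ge1$, the two axes are such lines. For $p>2$, use the points $2^{-1/p}(1,\pm1)$. The expected loss is $1/2$ both for the axes and for the diagonals. Hence some minimizer has $\alpha\beta\ne0$, and $(\alpha,-\beta)$ gives the second line.

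For the bound $\Omega(T^{1-1/(p-1)})$, draw uniformly random standard basis vectors. A line spanned by a unit vector $u$ has $d(e_i,V)\ge1-2|u_i|$. So the expected loss of any algorithm tends to $T$ as $N\to\infty$. Now let $v$ be the indicator of the drawn coordinates, and let $s=(2T)^{-1/(p-1)}$. Every drawn instance has $\|e_i-sv\|^p\le1-s+Ts^p=1-s/2$.

For the $\infty$-norm, draw $e_0\pm e_i$ with random $i\ne0$ and a random sign. For a line spanned by $u$ and each $i$, one of the signs gives distance 1. The other gives distance at least $1/2$, unless $i$ is the unique maximizer of $|u_i|$ over $i\neq0$. The expected loss per trial is therefore at least $3/4-o(1)$. With probability $1-o(1)$ the drawn indices are distinct. The line through $e_0+\frac12\sum_t(x_t-e_0)$ then has loss at most $1/2$ in every trial. □

We now match case (ii) of Theorem 1. The construction uses convex functions built from an error-correcting code, a device that Feldman (2016) used against empirical risk minimization.

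**Theorem 4.** *Fix $q\ge2$, $B>1$ and $\psi(d)=d^\nu$. For all $r$ and $T\ge r^{1+q/2}$, there is a finite-dimensional norm that is $B$-close to a $(q,1)$-convex norm, in which every algorithm has worst-case regret at least*

$$c_0\,\big(r^{1+q/2}\,T^q\big)^{1/(q+1)}.$$

*Here $c_0>0$ depends only on $q,B,\nu$. For $q=2$ the norm is $B$-close to the Euclidean norm, and the bound is $c_0(rT)^{2/3}$.*

*Proof.* Let $\tau\le1/4$ be a small constant, and put

$$k=\big\lceil(T/\sqrt r)^{q/(q+1)}\big\rceil,\qquad D=8k,\qquad\sigma=\tau\sqrt r\,D^{-1/q}.$$

Then $D\ge r^{q/2}$, $\sigma\le\tau$ and $T\sigma/r\le\tau k$. The claimed bound is of order $\sigma T$.

For $y\in\mathbb R^D$ write $\|y\|_s=(D^{-1}\sum_i|y_i|^s)^{1/s}$. On $E=\mathbb R^r\times\mathbb R^D$, with elements $w=(c,y)$, define

$$|w|_E=(|c|_2^q+\|y\|_q^q)^{1/q},\qquad|w|_H=(|c|_2^2+\|y\|_2^2)^{1/2}\le\sqrt2\,|w|_E.$$

*Step 1: a game of convex tests.* There are row tests, indexed by $i\le D$, and column tests, indexed by $j\le r$ and nonempty $S\subseteq\{\pm1\}^D$:

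$$G_i(w)=(\sigma-D^{-1/q}y_i)_++\big(|w|_H-\tfrac{33}{32}\big)_+,\qquad G_{j,S}(w)=\operatorname{dist}_H\big(w,\{e_j\}\times\tau\operatorname{conv}S\big).$$

The *score* of a subspace $V\subseteq E$ on a test $G$ is $\min_{w\in V}G(w)$.

By Hoeffding's inequality and greedy selection, there is a list of $2^k$ sign vectors with $v\cdot v'\le D/2$ for distinct members. For each $j$, multiply the list coordinatewise by an independent uniform sign vector, and call the result $S_j$.

In each trial the adversary presents a uniformly random row test with probability $1-\sigma$. Otherwise it picks $j$ uniformly, replaces $S_j$ by its first or second half according to a fair coin, and presents $G_{j,S_j}$. A list with one member is *exhausted* and is not halved. By Markov's inequality, the exhausted fraction $\zeta$ satisfies $\mathbb E\zeta\le1/4$ at all times.

*Step 2: the algorithm's score.* Condition on the past and fix $V$. Let $\pi_j$ be its expected score given that column $j$ is picked, and let $\bar\pi$ be the mean of the $\pi_j$. Put $\delta_j=\operatorname{dist}_H((e_j,0),V)\le1$.

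If $y,y'$ lie in the convex hulls of the two halves of $S_j$, then $\|(y+y')/2\|_2^2\le3/4$. Averaging the best points of $V$ for the two halves gives $\delta_j\le\tau\sqrt{3/4}+\pi_j$. For an exhausted list, $\delta_j\le\tau+\pi_j$. Hence

$$\frac1r\sum_j\delta_j^2\le\tau^2\Big(\frac34+\frac\zeta4\Big)+2\bar\pi.$$

Let $z_i=\max\{y_i:w\in V,\ |w|_H\le1\}/(\tau\sqrt r)$. For an $H$-orthonormal basis $(c^l,y^l)$ of $V$,

$$\frac{\tau^2r}D\sum_iz_i^2=\sum_l\|y^l\|_2^2=\dim V-\sum_j(1-\delta_j^2)\le\sum_j\delta_j^2.$$

Since $z_i\le(1+z_i^2)/2$, the mean of the $z_i$ is at most $7/8+\zeta/8+\bar\pi/\tau^2$.

The score on $G_i$ is at least $\sigma(1-\frac{33}{32}z_i)$. This is trivial if $z_i>1$. If $z_i\le1$, increasing $|w|_H$ beyond $33/32$ adds more to the second term of $G_i$ than it can remove from the first. So the mean row score is at least $\sigma(3/32-\zeta/8-2\bar\pi/\tau^2)$.

Row scores are nonnegative and have total probability $1-\sigma\ge\tau^2/2$. Column tests contribute $\sigma\bar\pi$. The expected score per trial is therefore at least

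$$\frac{\tau^2\sigma}2\Big(\frac3{32}-\frac{\mathbb E\zeta}8\Big)\ge\frac{\tau^2\sigma}{32}.\tag{12}$$

*Step 3: the comparator's score.* Let $v_j$ be the first member of the final list $S_j$, and let $V^*$ be spanned by the vectors $(e_j,\tau v_j)$. These vectors give value zero on all presented column tests.

The matrix $Y=(v_1,\dots,v_r)$ has independent uniform signs, and it is independent of the presented row indices. For row test $i$, take $c=Y^\top e_i/\sqrt r$ and $w=(c,\tau Yc)$. If $\tau\|Yc\|_q\le1/4$, then $G_i(w)=0$.

Coordinate $i$ of $Yc$ equals $\sqrt r$, and the other coordinates are normalized sums of random signs. Khintchine's inequality and $D\ge r^{q/2}$ give $\mathbb E\|Yc\|_q^{2q}=O(1)$. The condition thus fails with probability $O(\tau^4)$. In that case we take $w=0$, which has value $\sigma$. All points used in this step have $|w|_E\le2$.

*Step 4: turning tests into instances.* Each test has the form

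$$G(w)=\max_{(\phi,b)\in\Phi_G}\big(\phi(w)+b\big),$$

where the linear functionals satisfy $|\phi(w)|\le3|w|_E$, and $|b|\le3$. Give each of the finitely many tests $n$ new coordinates, and let $G(z)$ be the test that owns coordinate $z$. Let $s$ denote the vector of new coordinates.

Put $\theta=\min\{1/3,(B-1)/6\}$ and $d_0=1+4\theta^2$. Define

$$\|(w,s)\|_\circ=\Big(|w|_E^q+\sum_z|s_z|^q\Big)^{1/q},$$

$$\|(w,s)\|=\max\Big\{\|(w,s)\|_\circ,\ \max_z\max_{(\phi,b)\in\Phi_{G(z)}}\big|(d_0+\theta^2b)s_z-\theta\phi(w)\big|\Big\}.$$

The first norm is $(q,1)$-convex, and it is Euclidean for $q=2$. The second is $B$-close to it. To present a test, the adversary picks one of its $n$ coordinates $z$ uniformly and uses $x_z=(0,e_z)$. Note that $\|x_z\|\le2$.

For $|w|_E\le2$, substitution gives $\|x_z-(\theta w,0)\|=d_0+\theta^2G(w)$, where $G=G(z)$. By Step 3, the distance to $V^*\times\{0\}$ is at most $d_0$, except with probability $O(\tau^4)$. It is always at most $d_0+\theta^2\sigma\le2$.

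Now let $\tilde V$ be the algorithm's subspace, and let $V$ be its projection onto $E$. The point $(w,s)\in\tilde V$ nearest to $x_z$ has norm at most 4, and

$$d(x_z,\tilde V)\ge d_0+\theta^2G(w/\theta)-2|s_z|.$$

Expanding in an Auerbach basis of $\tilde V$ shows that the mean of $|s_z|$ over the $n$ choices of $z$ is at most $4rn^{-1/q}$. For large $n$, (12) therefore gives an expected distance of at least $d_0+\theta^2\tau^2\sigma/64$.

Finally, halve the instances so that they lie in the unit ball. By convexity of $d^\nu$, the expected regret per trial is at least

$$2^{-\nu}\nu\theta^2\sigma\big(\tau^2/64-O(\tau^4)\big).$$

For a small enough constant $\tau$, this is of order $\sigma$. □

The same construction shows that the bound in case (i) of Theorem 1 is attained. Mix the two norms as in (6), with $\gamma$ a small constant multiple of $\sigma$. Each loss changes by $O(\gamma)$, so the regret remains of order $\sigma T$. The mixed norm is $(q,\kappa)$-convex with $\kappa$ of order $\sigma$. For this $\kappa$, the quantity $\sigma T$ is of order $(r^{1+q/2}/\kappa)^{1/q}\,T^{1-1/q}$.

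## 7. Conclusion

Linearity of the loss is not needed for dimension-free online PCA with actual subspaces. A few codes determine a subspace that is almost as good as the comparator, and nested entropic updates can guess those codes cheaply. This gives the optimal worst-case rate over all norms close to a $(q,\kappa)$-convex norm. Combined with row sampling, the same refitting lemma gives the optimal exponent for every $p$-norm.

Several questions remain open. The algorithm of Theorem 2 comes from minimax duality, and we have not optimized its dependence on $r$. For the trace norm, we do not know whether the exponent $2/3$ can be lowered to $1/2$. It would also be useful to know which norms admit polynomial-time algorithms when a constant factor is allowed in front of the comparator's loss.
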